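# Unlabeled Pebble Motion on Trees in Linear Time, and with Optimal Makespan in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In Unlabeled Pebble Motion on Trees (UPMT), $k$ interchangeable pebbles must reach $k$ targets in a tree on $n$ nodes using the fewest moves. Calvi, Le Bodic, McGuire and Lam list an optimal plan in $O(n+\mathrm{OPT})$ word operations, where the plan length $\mathrm{OPT}$ can be quadratic in $n$. They also solve the parallel version, unlabeled Multi-Agent Path Finding (MAPF) on trees, with suboptimal makespan.

We find an optimal UPMT plan, written as $k$ start–target pairs, in $O(n)$ word operations. Our main result is a deterministic algorithm that solves unlabeled MAPF on trees with *optimal* makespan in $O(n+k\log^2k\log n)$ word operations. Within the same bound, it finds a plan of least makespan among those with exactly $\mathrm{OPT}$ moves. Both parallel plans are written as $k$ triples consisting of a start, a target and a departure time.

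## 1 Introduction

An instance of UPMT consists of a tree $T=(V,E)$ on $n$ nodes, $k$ distinct *starting nodes* that hold one pebble each, and $k$ distinct *targets*. A node may be both a starting node and a target. A *move* takes a pebble to an empty neighbor. A *plan* is a sequence of moves after which every target is occupied, and $\mathrm{OPT}$ is the least number of moves in a plan.

In unlabeled MAPF the pebbles, now called *agents*, act simultaneously. In each step every agent waits or crosses an edge. Two agents may not share a node or cross the same edge in one step, but an agent may enter a node as another leaves it. The *makespan* is the time from which all agents rest on targets. We call a MAPF plan *direct* if each agent waits at its start, follows the shortest path to its target without pausing, and then stays there. A direct plan is specified by $k$ triples (start, target, departure time).

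We count operations on words of $O(\log n)$ bits, and write $\log k$ for $\log_2(k+1)$. In this model, Calvi et al. (2026) compute an optimal UPMT plan in $O(n+\mathrm{OPT})$ time. Their bound is best possible when every move must be printed. It leaves open whether a plan can be found faster than it can be printed, and how quickly a plan can be executed in parallel. We give deterministic algorithms for the following tasks.

1. **An optimal UPMT plan in $O(n)$ time** (Theorem 2). The plan is a sequence of $k$ start–target pairs. Expanding it into moves recovers the bound of Calvi et al.
2. **A MAPF plan of minimum makespan in $O(n+k\log^2k\log n)$ time** (Theorem 13). The plan is direct, and it is optimal among all plans, including those with detours and intermediate waits.
3. **A MAPF plan of minimum makespan among those with $\mathrm{OPT}$ moves, in the same time** (Theorem 13). This plan is also direct.

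The last two bounds are $O(n\log^3n)$ in general and $O(n)$ when $k\le n/\log^3n$. The two objectives differ, since minimum makespan can require an edge to be used in both directions (Calvi et al., 2026, Theorem 35). The gain in plan quality can be linear in $n$: Section 5.3 gives rooted trees on which the earlier MAPF algorithm has makespan $n/2$, while both of ours have makespan at most $2$.

Section 2 discusses earlier work, and Section 3 treats UPMT. Section 4 derives a necessary condition for a given makespan. Section 5 shows that the condition is sufficient and implements it in near-linear time.

## 2 Related Work

The demand function, the formula for $\mathrm{OPT}$ and the $O(n+\mathrm{OPT})$ algorithm are due to Le Bodic and Lam (2024) and Calvi et al. (2026). The latter also give a MAPF algorithm of makespan at most $n-k$ in which agents wait only before departure.

Călinescu et al. (2008) count a whole path as one move, and they minimize total distance through weighted matching. Geft (2026, Lemma 9) shows that shortest-path motions on a tree can be reordered so that each is uninterrupted. Thus the contribution of Section 3 is its running time, since plans of that form were known to exist. Abdul Sater et al. (2026) obtain an $O(n+L)$ algorithm for shortest sequences of $L$ slides between independent sets of a tree. They combine local orders along the tree, as we do in Lemma 1.

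Yu and LaValle (2013) minimize the makespan of unlabeled MAPF by maximum flow in a time-expanded network. Ali and Yakovlev (2024) speed up the search in that network. For makespan $M$ the network has $\Theta(nM)$ nodes, so even almost-linear maximum flow (Chen et al., 2022) gives only $n^{2+o(1)}$ time on trees. We know of no earlier subquadratic worst-case bound for trees. With two classes of agents, minimizing either moves or makespan is NP-hard on trees (Geft, 2026).

Makespan minimization is closely related to quickest transshipment (Hoppe and Tardos, 2000), and our third task to its minimum-cost version (Skutella, 2022). Mamada et al. (2006) solve quickest transshipment on trees with a *single* sink in $O(n\log^2n)$ time. Like them, we pass functions of time up the tree in balanced search trees. Our functions must also describe many sinks, traffic in both directions, and nodes blocked by resting agents. The existence of optimal direct plans is analogous to the theorem that flows over time need no intermediate storage (Fleischer and Skutella, 2003). We also use the heavy-path technique of Sleator and Tarjan (1983).

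## 3 Optimal Unlabeled Pebble Motion on Trees in Linear Time

Root $T$ at a node $r$, and let $T_v$ be the subtree at $v$. The *demand* $d(v)$ is the number of targets in $T_v$ minus the number of starting nodes in $T_v$. Any plan, sequential or parallel, has net flow $d(v)$ into $T_v$. It therefore makes at least $\sum_v|d(v)|$ moves, with equality exactly when no edge is used in both directions.

### 3.1 Algorithm Description

Process the nodes from the leaves up. Each node $v$ returns a doubly linked list of $|d(v)|$ items. These are pebbles if $d(v)<0$ and targets if $d(v)>0$.

1. Form $P_v$ from the pebble at $v$, if any, followed by the pebble lists of the children.
2. Form $Q_v$ from the target lists of the children, followed by $v$ if it is a target. Then $|Q_v|-|P_v|=d(v)$.
3. If $d(v)\le0$, repeatedly remove and pair the last items of the two lists until $Q_v$ is empty. Return what remains of $P_v$.
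4. If $d(v)>0$, repeatedly remove and pair the first items until $P_v$ is empty. Return what remains of $Q_v$.

Whenever a concatenation places one item immediately before another, record an arc from the first to the second. At the end, regard these as arcs between pairs, and output the pairs in topological order.

### 3.2 Algorithm Correctness and Complexity

**Lemma 1.** *The recorded arcs are acyclic. Moving the pebbles to their targets one after another, in any topological order, is a valid plan.*

*Proof.* The pairs whose paths contain $v$ correspond to the items of the longer of $P_v$ and $Q_v$. Order them accordingly, and call this order $<_v$. Both lists are increasing in $<_v$. A pair that starts at $v$ is first in $<_v$, and a pair that ends at $v$ is last.

The orders at $v$ and at its parent agree on the pairs that cross the edge between them, because both follow the list returned by $v$. Add the nodes one at a time from the root down. The only pairs that $v$ shares with earlier nodes are those crossing its parent edge. So $<_v$ can be merged into the total order built so far. The final order extends every $<_v$, which proves acyclicity.

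Consecutive items of any list are joined by a recorded arc. Hence every topological order extends every $<_v$. When a pebble enters $v$, the original pebble of $v$ has therefore left, and the final one has not yet arrived. ∎

**Theorem 2.** *An optimal UPMT plan, written as a sequence of $k$ start–target pairs, can be computed in $O(n)$ time. Its moves can then be listed in $O(n+\mathrm{OPT})$ time.*

*Proof.* Exactly $|d(v)|$ pairs cross the edge above $v$, so the plan meets the lower bound and $\mathrm{OPT}=\sum_v|d(v)|$. There are $O(n)$ concatenations, removals and arcs. Using depths and parent pointers, each path can be listed in time linear in its length. ∎

## 4 Lower Bound on the Optimal Makespan

The demand says how many agents must leave a subtree. We refine it to a function of time that bounds how many can have left by each moment. Fix a horizon $M\ge1$. All intervals below are intervals of integers.

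### 4.1 Profiles

A *profile* is a function $f:\mathbb Z\to\mathbb Z$ that vanishes for all sufficiently small arguments and has increments $f(t)-f(t-1)\in\{-1,0,1\}$, only finitely many of them nonzero. A time with increment $1$ is a *rise*, and one with increment $-1$ is a *fall*. Both are *events*. We write $|f|$ for the number of events and $f(\infty)$ for the final value.

If $a<b$ are consecutive events, the interval $[a,b-1]$ is a *peak* when $a$ is a rise and $b$ is a fall. It is a *valley* when $a$ is a fall and $b$ is a rise. Write $F\preceq f$ if

- $F\le f$, $F(\infty)=f(\infty)$ and $|F|\le|f|$, and
- every valley of $F$ contains a point at which $F=f$.

Informally, a valley is a loan of an agent to a subtree, and the second condition forbids unnecessary loans. Replacing $f(x)$ by $f(M-1-x)-f(\infty)$ exchanges rises at $t$ with falls at $M-t$ and preserves $\preceq$. We call this *reversing time*.

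Define the *erosion* of $f$ by
$$Ef(x)=\min\{f(x-1),f(x),f(x+1)\}.$$
The $\ell$-fold erosion $E^\ell$ shortens every maximal interval of every set $\{f\ge\lambda\}$ by $\ell$ at each finite end. So it can be computed in two steps. First, repeatedly delete the two events bounding a peak of at most $2\ell$ points. Then move all rises $\ell$ steps later and all falls $\ell$ steps earlier.

**Lemma 3.**

(a) *The relation $\preceq$ is transitive.*

(b) *Deleting the two events that bound a peak of $f$ gives a profile $F\preceq f$.*

(c) *So does moving rises later and falls earlier, provided the new times are distinct and each rise keeps its order relative to each fall.*

(d) *If $F\preceq f$, then each rise of $F$ is at or after some rise of $f$, and each fall of $F$ is at or before some fall of $f$.*

(e) *If $G\preceq Ef$, then every valley of $G$ has at least three points. Moving the rises of $G$ one step earlier and its falls one step later gives a profile $F\preceq f$.*

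*Proof.* (a) Let $H\preceq G\preceq f$, and take $x$ in a valley $J$ of $H$ with $H(x)=G(x)$. Then $G\ge G(x)$ on $J$, and $G>G(x)$ at the two neighbors of $J$. So $x$ lies in a valley of $G$ contained in $J$. That valley has a point at which $f=G=H$.

(b) A valley of $F$ either misses the deleted peak or contains the point just before it. In both cases it has a point whose value is unchanged.

(c) Values can only decrease. Each valley keeps its value and can only widen.

(d) Let $t$ be the first rise of $F$. Some $x<t$ has $f(x)=F(x)=F(t-1)$: take $x$ in the valley before $t$ if there is one, and sufficiently small otherwise. As $f(t)\ge F(t)>f(x)$, the profile $f$ rises in $(x,t]$. Reverse time for falls.

(e) A valley of $G$ of value $\lambda$ contains a point $x$ with $\lambda=Ef(x)=f(y)$ for some $y$ with $|x-y|\le1$. Then $G\le Ef\le\lambda$ on $[y-1,y+1]$, so this interval lies in the valley. The shifts therefore preserve the order of events, and
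$$F(z)=\max\{G(z-1),G(z),G(z+1)\}\le f(z).$$
The corresponding valley of $F$ contains $y$, and $F(y)=f(y)$. ∎

### 4.2 Merging Profiles

A family of profiles is *compatible* if no two members rise at the same time and no two fall at the same time. The sum of a compatible family is a profile. For any finite family $(g_i)$, define
$$\Phi_g(a,b)=b-a+\sum_i\min_{[a,b]}g_i,\qquad \operatorname{merge}(g)(x)=\min_{a\le x\le b}\Phi_g(a,b).$$

A *sweep* builds functions $p_i\le g_i$ from left to right, starting from zero. At time $t$, an index $i$ is a *candidate* if $g_i(t)>p_i(t-1)$. At most one candidate is chosen as the *winner*, and
$$p_i(t)=\begin{cases}p_i(t-1)+1&\text{if $i$ wins},\\ \min\{p_i(t-1),g_i(t)\}&\text{otherwise.}\end{cases}$$
The difference $g_i-p_i$ is the *backlog* of $i$.

**Lemma 4.** *If all backlogs eventually vanish, then each $p_i$ is a profile with $p_i\preceq g_i$. Every fall of $p_i$ is a fall of $g_i$, and no two $p_i$ rise together.*

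*Proof.* If $p_i$ decreases at $t$, then $g_i(t)<p_i(t-1)\le g_i(t-1)$. So both functions fall by one and are equal at $t$. In particular, they agree at the first point of each valley of $p_i$. Since $p_i$ has no more falls than $g_i$ and has the same final value, $|p_i|\le|g_i|$. Only the winner rises. ∎

**Lemma 5.** *There is a compatible family $p_i\preceq g_i$ with sum $\operatorname{merge}(g)$.*

*Proof.* The *expiry* of a candidate $i$ at time $t$ is the first time $e>t$ with $g_i(e)\le p_i(t-1)$, or $\infty$ if there is none. Run a sweep in which, whenever there are candidates, one of latest expiry wins. After the last input event the total backlog drops at each step until it vanishes, so Lemma 4 applies.

We show that this sweep preserves the merge. Let $u_i$ equal $p_i$ before $t$ and $g_i$ from $t$ on. Obtain $u_i'$ by replacing the value at $t$ with $p_i(t)$. Since $u'\le u$, the merge cannot increase.

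Only the values of candidates change, and these remain at least $p_i(t-1)$. Hence $\Phi_{u'}(a,b)=\Phi_u(a,b)$ unless $a=t$. Equality also holds for $a=t$ if all candidates expire by time $b$. In the remaining case the winner expires after $b$. Its minimum on $[t-1,b]$ is then one less than its minimum on $[t,b]$, so
$$\Phi_{u'}(t,b)\ge\Phi_{u'}(t-1,b)=\Phi_u(t-1,b).$$
Thus the merge cannot decrease either.

Now apply the same sweep to the output with time reversed. This separates the falls and creates no new rises, so the resulting family $(p_i)$ is compatible. For a compatible family, extending $[a,b]$ by one point lowers at most one of the minima, and by at most one. Therefore $\operatorname{merge}(p)(x)=\Phi_p(x,x)=\sum_ip_i(x)$. ∎

### 4.3 The Test

A node $v$ has one *port* for each child. It also has a *start port* if it is a starting node, and a *target port* if it is a target. We compute profiles $f_v$ from the leaves up.

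1. The port of a child $c$ has profile $g_c=Ef_c$. The start port has a single rise at $0$. The target port has a single fall at $M$.
2. Set $f_v=\operatorname{merge}(g)$.
3. In *restricted mode* only, delete peaks of $f_v$ until none remain. Reject if $f_v$ then has both a rise and a fall.

Accept $M$ if no node rejects and $f_r\ge0$ everywhere. By induction, $f_v(\infty)=-d(v)$.

**Lemma 6.** *If a MAPF plan has makespan at most $M$, the test accepts. If that plan has $\mathrm{OPT}$ moves, the test also accepts in restricted mode.*

*Proof.* A *stay* at $v$ is a maximal interval $[t,t']\subseteq[0,M]$ that one agent spends at $v$. The agent enters at time $t$ through a port or the parent edge, and it leaves at time $t'$ through a port or the parent edge. Here the initial occupant enters through the start port at time $0$, and the final occupant leaves through the target port at time $M$.

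Let $A_v(x)$ be the number of exits minus the number of entries through the parent edge by time $x$. Let $B_i(x)$ be the number of entries minus the number of exits through port $i$ by time $x$. We prove $A_v\le f_v$ by induction. This suffices because $A_r=0$.

For the start and target ports, $B_i=g_i$. For a child $c$, let $\mathrm{up}(x)$ and $\mathrm{down}(x)$ count the exits from and entries to $c$ through its parent edge by time $x$. Both are nondecreasing, so
$$B_c(y)=\mathrm{up}(y-1)-\mathrm{down}(y+1)\le\min_{|z-y|\le1}A_c(z)\le g_c(y).$$

Fix $a\le x\le b$. For each port $i$, let $y_i$ minimize $g_i$ on $[a,b]$, and set $y_{\rm parent}=x$. A stay $[t,t']$ that enters through $i$ and leaves through $j$ contributes
$$\mathbf 1[t'\le y_j]-\mathbf 1[t\le y_i]$$
to $A_v(x)-\sum_iB_i(y_i)$. This is positive only if $a<t\le b$. Distinct stays begin at distinct times, so $A_v(x)\le\Phi_g(a,b)$. Hence $A_v\le\operatorname{merge}(g)$.

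If the plan has $\mathrm{OPT}$ moves, then $A_v$ is monotone. Deleting a peak $[a,b-1]$ of $f_v$ preserves $A_v\le f_v$, because $A_v\le\max\{A_v(a-1),A_v(b)\}$ on the peak. A profile with no peak but with both kinds of event takes a value below both $0$ and its final value. Such a profile cannot dominate $A_v$, so no node rejects. ∎

## 5 Makespan-Optimal Unlabeled Multi-Agent Path Finding on Trees

### 5.1 Algorithm Description

If the starting nodes are exactly the targets, no agent moves. Otherwise, find the least accepted $M$ by binary search, and construct a plan from the root down.

Each node $v$ receives a profile $F_v$ that schedules its parent edge, starting with $F_r=0$. A rise at $t$ means that an agent is at $v$ at time $t$ and moves up next. A fall at $t$ means that an agent arrives at $v$ from above at time $t$. We maintain the invariant
$$F_v\preceq f_v,\qquad\text{the rises of $F_v$ lie in $[0,M-1]$},\qquad\text{its falls lie in $[1,M]$}.\tag{1}$$

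At $v$, Lemma 7 below splits $F_v$ into one profile $G_i$ for each port. For each child $c$, we obtain $F_c$ by moving the rises of $G_c$ one step earlier and its falls one step later.

### 5.2 Algorithm Correctness

**Lemma 7.** *Let $(p_i)$ be a compatible family indexed by the ports of a node, with sum $f$ and all events in $[0,M]$. Suppose that the start port, if present, has a single rise at $0$, and that the target port, if present, has a single fall at $M$. Let $F\preceq f$ have its rises in $[0,M-1]$ and its falls in $[1,M]$.*

*Then there is a compatible family $G_i\preceq p_i$ with sum $F$, in which no event precedes the rise of the start port and no event follows the fall of the target port.*

*Proof.* We first reduce $f$ to a profile $\hat f$ that is monotone on the same pieces as $F$. We then move the remaining events into position.

**Pieces.** Cut the time axis at $-1$, at $M$, at the first point of each peak of $F$, and at the first point of each valley of $F$ where $F=f$. Between consecutive cuts $x_0<x_1$, the profile $F$ is monotone. Call the piece *rising* if $F$ is nondecreasing on it, and *falling* otherwise. The events of a piece are those in $(x_0,x_1]$.

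On a rising piece we have $F(x_0)=f(x_0)$, and we define
$$\hat f(x)=\min\Big\{F(x_1),\ \min_{[x,x_1]}f\Big\}.$$
On a falling piece use the time-reversed definition. Outside $[-1,M]$ let $\hat f=f$. Then $F\le\hat f\le f$, and $\hat f=F$ at every cut. On each piece, $\hat f$ is monotone in the same direction as $F$. Moreover,
$$\hat f(x)<f(x)\quad\Longrightarrow\quad\hat f(x-1)=\hat f(x)=\hat f(x+1).\tag{2}$$
On a rising piece this follows from the recurrence $\hat f(x)=\min\{f(x),\hat f(x+1)\}$ and from $f(x-1)\ge f(x)-1$. Falling pieces are symmetric.

**Stage 1: reducing the sum to $\hat f$.** Sweep the family $(p_i)$, producing $(q_i)$. Choose a winner exactly when one is needed to keep $\sum_iq_i=\hat f$, and prefer the start port.

This is always possible. If $\hat f$ has an event at $t$, then by (2) all backlogs vanish at $t-1$ and $f$ has the same event. Exactly one port has an event at $t$, and we copy it. If $\hat f$ has no event at $t$, at most one port falls, so the sum without a winner is short by at most one. When it is short, a candidate exists because $\hat f\le f$. By Lemma 4, the family $(q_i)$ is compatible and $q_i\preceq p_i$.

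Suppose the start port wins at a time $\tau>0$. Its backlog is positive on $[0,\tau-1]$, so $\hat f$ is constant on $[-1,\tau]$ by (2). No other port wins before $\tau$. Hence there is no event before $\tau$, and some other port falls at $\tau$.

If this is the target port, then $\tau=M$ and there are no other events. In that case $F=0$, and we finish with $G_i=q_i$. Otherwise, move both events from $\tau$ to $0$. The start profile is restored, and Lemma 3(c) applies to the other port. We may now assume that the start port rises at $0$. The target port still falls at $M$.

**Stage 2: reducing the sum to $F$.** We describe a rising piece. Falling pieces are treated with time reversed.

Let $R$ be the set of times in the piece at which some $q_i$ rises. Let $U$ initially be the set of rises of $F$ in the piece. The *rank* of an element of $R$ or $U$ is its position in increasing order.

Process the falls of the $q_i$ in increasing order. For a fall of port $c$ at time $t$, let $t'$ be the largest time at most $t$ that is not in $U$. Let $j$ be the rank that $t'$ would have if added to $U$. Let $\rho$ be the last rise of $c$ in $R$ before $t$, if there is one.

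- If $\rho$ exists and has rank at least $j$, delete $\rho$ together with the first remaining fall of $c$ after it. If the deleted fall is not the current one, the current fall inherits its *slot*.
- Otherwise, give the current fall the slot $t'$, and add $t'$ to $U$.

Finally, move each remaining fall to its slot, and move each rise in $R$ to the element of $U$ with the same rank.

Write $R(x)$, $U(x)$ and $N(x)$ for the numbers of elements of $R$, elements of $U$ and unprocessed falls in $(x_0,x]$. We maintain two invariants.

(I) On the piece, $R(x)-U(x)-N(x)\ge0$, with equality at $x_1$.

(II) The slot of each remaining processed fall is no later than that fall. Its rank in $U$ exceeds the rank in $R$ of every earlier rise of the same port.

Initially the expression in (I) equals $\hat f(x)-F(x)$. Just before the fall at $t$ is processed, (I) gives $U(t)<R(t)\le t-x_0$. Thus $t'>x_0$, and the slot lies in the piece. To check (I) after the step, consider three ranges.

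- For $x\ge t$, the expression is unchanged.
- For $t'\le x<t$, we have $N(x)=0$ and $(x,t]\subseteq U$. So $R(x)-U(x)\ge R(t)-U(t)\ge0$.
- For $x<t'$, we have $N(x)=0$, and $U(x)\le j-1$ is unchanged. The value $R(x)$ decreases only if it was at least $j$.

For (II), ranks in $R$ never increase and ranks in $U$ never decrease. A new slot has rank $j$, and it is assigned only when all earlier rises of $c$ have smaller rank. An inherited slot also satisfies (II), because every remaining rise of $c$ before $t$ precedes the deleted fall.

Each deletion removes a peak of one port. At the end, (I) shows that $|R|=|U|$ and that no rise moves earlier. By (II), no fall moves later, and each port keeps the relative order of its rises and falls. All events stay within their pieces. Lemma 3(a)–(c) now gives $G_i\preceq p_i$. On a rising piece, the rises occupy $U$ and the falls occupy exactly the slots added to $U$. So the family is compatible and has sum $F$.

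It remains to check the two special ports. In a rising piece, a start rise at $0$ has rank one and is never deleted. It therefore moves to the earliest time in $U$. In a rising piece, a target fall at $M$ keeps its time, since $F$ does not rise at $M$ and earlier falls receive earlier slots. The time-reversed statements hold in falling pieces. Hence the start rise is earliest and the target fall is latest. ∎

**Lemma 8.** *If the test accepts $M$, the construction yields a direct plan of makespan at most $M$. In restricted mode, this plan has exactly $\mathrm{OPT}$ moves.*

*Proof.* By induction from the leaves, using Lemmas 3(d) and 5, no $f_v$ rises before $0$ or falls after $M$. Consequently, no child port rises before $1$ or falls after $M-1$.

Invariant (1) holds at the root. Suppose it holds at $v$. Let $(p_i)$ be the family from Lemma 5 at $v$, with sum $f$. In either mode, $F_v\preceq f$.

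No $p_i$ rises before $0$ or falls after $M$. A fall before $0$ would give $f(-1)<0=F_v(-1)$, and a rise after $M$ would give $f(M)<f(\infty)=F_v(M)$. So all events lie in $[0,M]$. The start port is the only candidate at time $0$ in the forward sweep, and the backward sweep creates no new rises. Its rise therefore stays at $0$. Similarly, the target port's fall stays at $M$.

Lemma 7 thus applies, and the events of the $G_i$ lie in $[0,M]$. For a child $c$ we have $G_c\preceq Ef_c$. By Lemma 3(d), its rises lie in $[1,M]$ and its falls in $[0,M-1]$. Lemma 3(e) then gives (1) at $c$.

Call $(v,t)$ a *visit* if some port of $v$ has an event at $t$. The family $(G_i)$ is compatible and sums to $F_v$. So each visit has exactly one entrance and one exit, and they are different:

- The entrance is the rising port, or the parent edge if no port rises.
- The exit is the falling port, or the parent edge if no port falls.

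By the definition of $F_c$, an exit along an edge at time $t$ matches an entrance at the other end at time $t+1$. The visits therefore link into $k$ uninterrupted trips from start ports to target ports. No trip immediately reverses an edge, so each follows a shortest path.

Let each agent wait at its start before its trip and at its target afterwards. Each node has at most one visit at a time. Its start visit is first and its target visit is last. Hence no two agents share a node. A swap along the edge above $c$ would create a one-point valley in $G_c$, which Lemma 3(e) excludes.

In restricted mode, the edge above $v$ is crossed $|F_v|\le|f_v|=|d(v)|$ times. So the plan has $\mathrm{OPT}$ moves. ∎

### 5.3 Algorithm Optimality

**Theorem 9.** *The least accepted horizon is the minimum makespan. In restricted mode, it is the minimum makespan among plans with $\mathrm{OPT}$ moves. Both minima are attained by direct plans.*

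*Proof.* Combine Lemmas 6 and 8. They also show that acceptance is monotone in $M$, which justifies binary search. ∎

The restricted plan also yields an optimal UPMT plan. Assign heights to the nodes so that every move increases height by one. This is possible because each edge of the tree is used in at most one direction. Time minus height is constant along each trip. An agent passing another's start has a larger constant than that agent, and one passing another's target has a smaller constant. So the pebbles can be moved one after another in increasing order of their constants.

For a comparison with Calvi et al. (2026), take a path $a_1b_1a_2b_2\cdots a_mb_m$ rooted at $a_1$. Attach a leaf $a_i'$ to $a_i$ for $i\ge2$, and a leaf $b_i'$ to $b_i$ for $i<m$. All $a$-nodes are starting nodes and all $b$-nodes are targets, so $n=4m-2$.

In their algorithm, if the first agent reaches $b_i$ at time $t$, the agents at $a_{i+1}$ and $a_{i+1}'$ both wait until $t$. The first agent then reaches $b_{i+1}$ at time $t+2$. The makespan is therefore $2m-1=n/2$.

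Instead, for $i\ge2$, send $a_i$ to $b_{i-1}'$ and $a_i'$ to $b_i$ at time $0$, and send $a_1$ to $b_1$ at time $1$. This plan uses each edge once, so it has $\mathrm{OPT}$ moves, and its makespan is $2$.

### 5.4 Algorithm Complexity

The profiles can have quadratic total size. We avoid writing them out by reusing the profile of one child at each node.

**Lemma 10.** *A profile with $O(k)$ events can be stored so that each of the following takes $O(\log k)$ time:*

- *inserting or deleting an event;*
- *finding the value at a point or the minimum on an interval;*
- *finding, in either direction, the nearest rise, fall, non-rise, non-fall, or point with value above or below a threshold;*
- *finding a shortest peak;*
- *adding an integer $\ell$ to all rise times and subtracting it from all fall times, when this preserves the order of events.*

*Proof.* Keep the events in a balanced search tree. An event has a sign $\pm1$ and a key, and its time is its key plus its sign times a global offset. The last operation changes only the offset.

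Each subtree stores its size, its sum of signs, its extreme prefix sums, its first and last events, and its peak of least key difference. These fields can be combined in constant time and do not depend on the offset. A subtree consists of rises at consecutive times exactly when its sum, its size and the number of times it spans are equal. The test for falls is symmetric. Each query is then a standard search over $O(\log k)$ subtrees. ∎

The *weight* of a child port is the number of starting nodes plus the number of targets in its subtree. Start and target ports have weight one. By induction, $|g_i|$ is at most the weight of port $i$.

At each node, call one child port of maximum weight *heavy* and denote it by $h$. At a leaf, use a dummy heavy port with the zero profile. The other ports are *light*. Let $s$ be their total weight. In a sweep, a time is *quiet* if no light input has an event at that time.

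**Lemma 11.** *In $O((s+1)\log k)$ time, we can list the light profiles $p_i$ of Lemma 5 and convert the structure for $g_h$ into one for $\operatorname{merge}(g)$.*

*Proof.* Consider the forward sweep, with ties broken in favor of $h$. The total backlog $\beta$ increases at any time by at most the number of light input rises. So its total increase is at most $s$. Call $t$ *special* if one of the following holds:

- $t$ is not quiet;
- a light port wins at $t$;
- $t$ is quiet, $\beta(t-1)>0$, and $g_h$ does not rise at $t$.

There are at most $s$ times of each kind, since a time of the third kind lowers $\beta$. At every other time, each output copies the increment of its input. It suffices to process the special times.

Keep the light candidates in a heap ordered by expiry. An expiry is recomputed, by one search, only when that port's input or output changes.

Suppose we have processed all times before $t$. If $\beta=0$, jump to the next non-quiet time. Otherwise, find the maximal run $[t,y_1]$ of quiet rises of $g_h$. If this run is empty, $t$ is special. If there is no light candidate, $h$ wins throughout the run.

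In the remaining case, let $e>y_1$ be the latest light expiry. Having won on $[t,y-1]$, the heavy port wins at $y\le y_1$ exactly when
$$p_h(t-1)+(y-t)<\min_{[y_1,e)}g_h.$$
One interval minimum therefore locates the next special time.

After the sweep, edit the heavy structure at the special times. The backward sweep is handled in the same way. Finally, add the at most $s$ light events to obtain the sum. ∎

**Lemma 12.** *Given structures for $f$ and $F$, and lists of the light $p_i$, the construction of Lemma 7 takes $O((s+1)\log k)$ time. It lists the light $G_i$ and converts the structure for $F$ into one for $G_h$.*

*Proof.* A constant number of searches in $F$ and $f$ locate the piece containing a given time. So $\hat f$ can be evaluated in $O(\log k)$ time. We store only the light $q_i$. The heavy profiles $p_h$ and $q_h$ are obtained by subtraction from $f$ and $\hat f$.

In Stage 1, prefer light candidates to the heavy one, and let $\lambda$ be the total light backlog. Non-quiet times are processed individually. At a quiet time, a light output changes only by winning, which requires $\lambda>0$.

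While $\lambda>0$, the function $\hat f$ is constant by (2). In a quiet stretch, a winner is next needed when the heavy port falls with zero backlog. This is the first time at which $f$ drops below the current value of $\hat f+\lambda$, and one search finds it. There are at most $s$ light wins.

In Stage 2, only pieces containing a light event need attention. Consider a rising one, and mark the times of its light events. Every fall in the piece coincides with a rise of another port, so every fall is at a marked time. Between marked times there are only heavy rises, and their number is the increase of $\hat f$.

Represent $R$ by single rises at marked times and weighted blocks between them. Keep the weights in a prefix-sum tree. For each port, keep a stack of its nonempty items before the current time. We can then find $\rho$, compute its rank and delete it in $O(\log k)$ time. Inheritance needs no update, because it leaves the slots owned by each port unchanged.

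Represent $U$ by temporarily inserting its new slots into $F$ as rises, after the required values of $\hat f$ have been computed. A search for a non-rise gives $t'$. Values and threshold searches give ranks in $U$ and elements of given rank. We can thus place all light events and then undo the insertions.

Finally, $G_h=F-\sum_{i\ne h}G_i$ differs from $F$ at $O(s)$ event times. ∎

**Theorem 13.** *For unlabeled MAPF with $k$ agents on a tree with $n$ nodes, each of the following can be computed deterministically in $O(n+k\log^2k\log n)$ word operations:*

(a) *a plan of minimum makespan;*

(b) *a plan with exactly $\mathrm{OPT}$ moves and minimum makespan among all such plans.*

*In both cases the plan is direct and is output as $k$ triples.*

*Proof.* Correctness is Theorem 9. For the running time, first discard all subtrees without starting nodes or targets, since their profiles are zero. At a node whose only port is a child, merging and splitting do nothing. Contract chains of such non-root nodes, and treat a contracted path of $\ell$ edges by $E^\ell$ going up and by one shift going down. This preprocessing takes $O(n)$ time and leaves $O(k)$ nodes.

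The weight at least doubles when we move from a light child to its parent. Each starting node or target therefore contributes to $O(\log k)$ light ports, and the values of $s$ sum to $O(k\log k)$.

By Lemma 11, all merges in one test take $O(k\log^2k)$ time and insert $O(k\log k)$ events. Each peak deletion, whether caused by erosion or by restricted mode, is charged to the insertion of its events. So one test takes $O(k\log^2k)$ time. By Theorem 2, both optimal makespans are at most $\mathrm{OPT}\le n^2$. Hence $O(\log n)$ tests suffice.

Run the test once more at the optimal horizon. Store the light $p_i$ and a log of all changes to the structures. During the descent, undo these changes to recover the merged profile at each node. The heavy child inherits the structure for $F_v$, and the structures for the light children are built from their lists. By Lemma 12, the descent takes $O(k\log^2k)$ time.

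To obtain the triples, attach an agent identifier to each event of $F_v$. A visit involving a light port inherits an identifier if it uses the parent edge, and creates a new one otherwise. It passes that identifier to its port events. All other events keep their identifiers as they pass to the heavy child. The start port records the agent's starting node and departure time, and the target port records its target. There are $O(s)$ such operations at each node. ∎

## 6 Conclusions

An optimal UPMT plan can be found in time linear in the tree, however many moves it contains. Minimum makespan, with or without the requirement of $\mathrm{OPT}$ moves, costs only polylogarithmic factors more. For both objectives, some optimal plan has no detours and no waiting between departure and arrival.

We do not know whether the logarithmic factors can be removed, or whether the fewest moves under an arbitrary makespan bound can be found equally fast. Our results do not address the sum of costs, whose minimization is NP-hard on general graphs (Ma, 2026).
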